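# A short proof of error estimates for optimal control with gradient constraints on polygons with a reentrant corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the Poisson equation with an $L^r$ control cost, $r>2$, and a pointwise bound on the gradient of the state. The domain is a polygon with one reentrant corner, possibly the tip of a slit. The state is discretized by linear or bilinear finite elements on quasi-uniform meshes.

We give a short proof of Wollner's error estimate for the optimal cost, with a larger exponent, and deduce estimates for control and state. The proof rests on the classical corner expansion and on energy estimates. It needs no regularized problem, no Lagrange multiplier, and no result from the maximum norm theory of Galerkin methods.

**Mathematics Subject Classification (2020).** 49M25, 65N15, 65N30.

**Keywords.** Optimal control, gradient constraints, finite elements, reentrant corner, a priori error estimates.

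## 1. Introduction

This note deals with the discretization error in elliptic control problems in which the gradient of the state is bounded pointwise. Bounds of this kind limit stresses or temperature gradients. At a reentrant corner they create a mismatch: a feasible continuous state cannot contain the corner singularity, whereas a feasible discrete state can contain an approximation of it.

On smooth domains, existence and optimality conditions were studied by Casas and Fernández [2]. Error estimates in the absence of corner singularities are given in [3, 9, 14] and reviewed in [4]. Wollner showed in [18] that the problem is well posed on nonconvex polygons. For one reentrant corner of angle $\omega\in(\pi,2\pi]$ and quasi-uniform meshes, he then proved in [17, Theorem 5.2] that the optimal cost converges with every order below

$$\kappa_0=\frac{\beta(1-\lambda)}{1+\beta},\qquad \lambda=\frac{\pi}{\omega},\quad \beta=1-\frac2t .$$

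Here $t\in(2,r]$ is a regularity exponent restricted by the angles, see (2.3). His proof, the only one we are aware of, passes through a semi discrete problem and a Moreau–Yosida regularization with two penalty terms. It uses the optimality system of the regularized problem and the maximum norm estimates of Schatz [15] and of Schatz and Wahlbin [16].

We compare the continuous and the discrete problem directly. Under the same assumptions we obtain the order

$$\kappa=\min\{\kappa_1,\kappa_2\},\qquad \kappa_1=\frac{\beta\lambda}{1+\beta},\qquad \kappa_2=\frac{\beta(1-\lambda)}{1-\lambda+\beta}. \tag{1.1}$$

Since $\lambda\ge 1/2$, we have $\kappa\ge\kappa_0$, with strict inequality if $\omega<2\pi$.

The main step is to compare energies in a sector whose radius is a large multiple of the mesh size $h$. This shows that the exact state belonging to the discrete optimal control has a singular coefficient of size $O(h^{1-\lambda})$. We subtract the singular part, and what remains is feasible after a slight rescaling.

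Several ingredients come from earlier work. Restoring feasibility by scaling, and passing from the cost to the minimizers by uniform convexity, is the approach of Ortner and Wollner [14]. The idea of estimating the singular coefficient is from [17]. Hölder continuity is used in [10, 17] to turn integral bounds on a constraint violation into pointwise bounds. Section 3 is a variant of the local energy estimates of Nitsche and Schatz [13], with a weight in place of a cutoff, in the tradition of [12]. Its test function is that of [5], and the nodal form of superapproximation appears, for example, in [6, proof of Lemma 3.5].

Section 2 states the problem and the standard facts that we use. Section 3 bounds the discrete optimal cost from above. Section 4 bounds it from below and ends with the main result, Theorem 4.1, and its consequence for control and state.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain with exactly one reentrant corner. We place this corner at the origin, denote its angle by $\omega\in(\pi,2\pi]$, and put $\lambda=\pi/\omega\in[1/2,1)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$.

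Fix $r>2$ and $u^d\in L^2(\Omega)$, and set $Q=L^r(\Omega)$ and $V=H^1_0(\Omega)$. The state $u\in V$ of a control $q$ is defined by

$$(\nabla u,\nabla\varphi)=(q,\varphi)\qquad\forall\varphi\in V. \tag{2.1}$$

The control problem is

$$\begin{gathered}\underset{Q\times V}{\text{Minimize}}\ \ J(q,u)=\frac12\|u-u^d\|^2+\frac1r\|q\|_r^r\\ \text{subject to (2.1) and } |\nabla u|\le1\text{ a.e. in }\Omega.\end{gathered} \tag{2.2}$$

Throughout, $t\in(2,r]$ is fixed such that $\beta=1-2/t$ satisfies

$$\begin{aligned}&\beta<2\lambda-1\ \text{ if }\omega<2\pi,\qquad \beta<1/2\ \text{ if }\omega=2\pi,\\ &\beta<\pi/\omega'-1\ \text{ for the angle $\omega'$ of each convex corner.}\end{aligned} \tag{2.3}$$

The first line is condition (2.3) of [17]. The second spells out the restriction from convex corners that is mentioned there.

Choose polar coordinates $(\rho,\theta)$ and $\rho_0>0$ such that $\Omega\cap\{\rho<2\rho_0\}=S_{2\rho_0}$, where $S_d=\{0<\rho<d,\ 0<\theta<\omega\}$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The singular function is

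$$s=\chi(\rho/\rho_0)\,\rho^\lambda\sin(\lambda\theta)\in V .$$

It is harmonic in $S_{\rho_0}$, so $\Delta s\in L^\infty(\Omega)$. Moreover, $|\nabla^k s|\le c\rho^{\lambda-k}$ for $k=0,1,2$, and $|\nabla s|=\lambda\rho^{\lambda-1}$ in $S_{\rho_0}$. Integration gives

$$\|\nabla s\|_{L^2(S_d)}=\sqrt{\pi/2}\;d^\lambda\quad\text{if } d\le\rho_0,\qquad \|\nabla s\|_{L^2(K)}\le cd^\lambda\quad\text{if } |K|\le d^2. \tag{2.4}$$

For the second bound, split the set $K\subset\Omega$ at $\rho=d$.

The only regularity result we need is the classical corner expansion, see [7, Section 4.4.3] and, for $p=2$, also [8, Section 2.4]. *Let $p\in\{2,t\}$ and $q\in L^p(\Omega)$. Then the solution of (2.1) has the form*

$$u=w+\alpha s,\qquad w\in W^{2,p}(\Omega)\cap V,\quad\alpha\in\mathbb R,\qquad \|w\|_{W^{2,p}}+|\alpha|\le c\|q\|_p. \tag{2.5}$$

As $t>2$, we also have the Sobolev inequality $\|\nabla w\|_\infty\le c\|w\|_{W^{2,t}}$.

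### 2.1. Discretization

As in [17], let $(\mathcal T_h)_{h\in(0,1]}$ be conforming meshes of $\Omega$ made of triangles or parallelograms. Each element has diameter at most $h$ and contains a disc of diameter $\sigma h$, with $\sigma>0$ fixed. Let $V_h\subset V$ be the space of continuous piecewise linear or bilinear functions. From now on, $c$ denotes constants that depend only on $\Omega$, $r$, $t$, $\sigma$ and $\|u^d\|$.

The discrete state $u_h\in V_h$ of a control $q$ is defined by

$$(\nabla u_h,\nabla\varphi_h)=(q,\varphi_h)\qquad\forall\varphi_h\in V_h. \tag{2.6}$$

Thus $u_h=R_hu$, where $R_h\colon V\to V_h$ is the Ritz projection. The control is not discretized, following [11], and the discrete problem is

$$\begin{gathered}\underset{Q\times V_h}{\text{Minimize}}\ \ J(q,u_h)\\ \text{subject to (2.6) and } |\nabla u_h|\le1\text{ a.e. in }\Omega.\end{gathered} \tag{2.7}$$

Both feasible sets are closed and convex and contain $(0,0)$, and $J$ is continuous, strictly convex and coercive on them. Hence (2.2) and (2.7) have unique solutions $(\bar q,\bar u)$ and $(\bar q_h,\bar u_h)$. Comparison with $(0,0)$ shows that these are bounded in $Q\times L^2(\Omega)$, uniformly in $h$. We measure distances between pairs in this space, on whose bounded subsets $J$ is Lipschitz continuous.

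Let $I_h$ be the nodal interpolation operator. The usual scaling arguments [1, Chapter 4] give, for $p\in\{2,t\}$ and $v\in W^{2,p}(\Omega)\cap V$,

$$\|v-I_hv\|_p+h\|\nabla(v-I_hv)\|_p\le ch^2\|\nabla^2v\|_p. \tag{2.8}$$

For $v\in W^{2,t}(\Omega)\cap V$ and points $x,y$ in the same element of $\mathcal T_h$, they give

$$\|\nabla(v-I_hv)\|_\infty+|\nabla v(x)-\nabla v(y)|\le ch^\beta\|\nabla^2v\|_t. \tag{2.9}$$

We also use the inverse estimate $h\|f\|_{L^\infty(T)}\le c\|f\|_{L^2(T)}$, where $T\in\mathcal T_h$ and $f$ is a function in $V_h$ or its gradient.

Finally, we recall the two basic error estimates. For $u$ as in (2.5),

$$\|\nabla(u-R_hu)\|\le c\big(h\|\nabla^2w\|+h^\lambda|\alpha|\big). \tag{2.10}$$

Indeed, $\tilde s=(1-\chi(\rho/h))s$ satisfies $\|\nabla(s-\tilde s)\|+h\|\nabla^2\tilde s\|\le ch^\lambda$, so it suffices to apply Céa's lemma with $I_h(w+\alpha\tilde s)$. By (2.5) with $p=2$, the right side of (2.10) is at most $ch^\lambda\|q\|$. The Aubin–Nitsche argument therefore yields

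$$\|v-R_hv\|\le ch^\lambda\|\nabla(v-R_hv)\|\le ch^{1+\lambda}\|\nabla^2v\|\qquad\forall v\in H^2(\Omega)\cap V. \tag{2.11}$$

## 3. Analysis of the Ritz projection

To bound the discrete cost from above, we show that $R_h\bar u$ is almost feasible. One weighted test function is enough for this.

**Lemma 3.1.** *Let $\kappa_1$ be given by (1.1). For all $v\in W^{2,t}(\Omega)\cap V$ and $h\in(0,1]$,*

$$\|\nabla(v-R_hv)\|_\infty\le ch^{\kappa_1}\|v\|_{W^{2,t}}.$$

*Proof.* Assume $\|v\|_{W^{2,t}}=1$ and write

$$e=v-R_hv=\xi+e_h,\qquad \xi=v-I_hv,\qquad e_h=I_hv-R_hv .$$

By (2.8) and (2.11), $\|e_h\|\le ch^{1+\lambda}$. Fix an element $T_0\in\mathcal T_h$, a point $x_0\in T_0$ and a length $d\ge h$. Put

$$\psi(x)=\exp(-|x-x_0|/d),\qquad g=\psi^2\nabla e_h-\nabla I_h(\psi^2e_h).$$

On an element $T$ with vertices $a$ and nodal basis functions $N_a$,

$$g(x)=\sum_a\big(\psi(x)^2-\psi(a)^2\big)\,e_h(a)\,\nabla N_a(x).$$

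Here $|\psi(x)^2-\psi(a)^2|\le c(h/d)\psi(x)^2$ and $|\nabla N_a|\le c/h$. Hence $|g|\le cd^{-1}\psi^2\|e_h\|_{L^\infty(T)}$ on $T$. Since $\psi\le1$, the inverse estimate gives

$$\|g/\psi\|\le cd^{-1}\|e_h\|\le cd^{-1}h^{1+\lambda}.$$

Hölder's inequality with $1/2=\beta/2+1/t$ and (2.8) give

$$\|\psi\nabla\xi\|\le\|\psi\|_{2/\beta}\|\nabla\xi\|_t\le cd^\beta h.$$

Galerkin orthogonality with the test function $I_h(\psi^2e_h)\in V_h$ shows that

$$\|\psi\nabla e\|^2=(\psi\nabla e,\ \psi\nabla\xi+g/\psi).$$

Thus $\|\psi\nabla e\|\le\|\psi\nabla\xi\|+\|g/\psi\|$, and so

$$\|\psi\nabla e_h\|\le2\|\psi\nabla\xi\|+\|g/\psi\|\le ch\big(d^\beta+h^\lambda/d\big).$$

On $T_0$ we have $\psi\ge\exp(-1)$, so the inverse estimate yields $\|\nabla e_h\|_{L^\infty(T_0)}\le c(d^\beta+h^\lambda/d)$. For $d=h^{\lambda/(1+\beta)}\ge h$ both terms equal $h^{\kappa_1}$. The lemma follows, because $T_0$ is arbitrary and $\|\nabla\xi\|_\infty\le ch^\beta\le ch^{\kappa_1}$ by (2.9). □

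**Corollary 3.1.** *For all $h\in(0,1]$, the solutions of (2.2) and (2.7) satisfy*

$$J(\bar q_h,\bar u_h)\le J(\bar q,\bar u)+ch^{\kappa_1}.$$

*Proof.* Expand $\bar u=w+\alpha s$ by (2.5) with $p=t$. Both $\nabla\bar u$ and $\nabla w$ are bounded and $\nabla s$ is not. Hence $\alpha=0$ and $\|\bar u\|_{W^{2,t}}\le c$. By Lemma 3.1, $|\nabla R_h\bar u|\le1+\delta$ with $\delta=ch^{\kappa_1}$. The pair $(1+\delta)^{-1}(\bar q,R_h\bar u)$ is therefore feasible for (2.7). By (2.11), its distance from $(\bar q,\bar u)$ is at most $ch^{\kappa_1}$. Optimality of $(\bar q_h,\bar u_h)$ and Lipschitz continuity of $J$ give the claim. □

**Remark 3.1.** Using [15], this one-sided bound is obtained in [17] with any exponent below $\beta$. The smaller exponent $\kappa_1$ suffices here because $\kappa_1\ge\kappa_0$.

## 4. Analysis of the full discretization

For the opposite inequality, we turn the discrete solution into a feasible pair for (2.2). In this section, $u\in V$ is the solution of (2.1) with $q=\bar q_h$, so that $\bar u_h=R_hu$. Since $t\le r$ and $\bar q_h$ is bounded in $Q$, the expansion (2.5) gives

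$$u=w+\alpha s,\qquad \|w\|_{W^{2,t}}+\|\nabla w\|_\infty+|\alpha|\le c. \tag{4.1}$$

The quantities $u$, $w$ and $\alpha$ depend on $h$, but the constant does not. We first show that the discrete constraint forces $\alpha$ to be small.

**Lemma 4.1.** *Let $u$ and $\alpha$ be as in (4.1). For all $h\in(0,1]$,*

$$|\alpha|\le ch^{1-\lambda}\qquad\text{and}\qquad\|\nabla(u-\bar u_h)\|\le ch.$$

*Proof.* We have

$$\alpha\nabla s=\nabla(u-\bar u_h)+\nabla(\bar u_h-w).$$

The last term is bounded pointwise by a constant, by (4.1) and $|\nabla\bar u_h|\le1$. Take the norm in $L^2(S_d)$, where $d\le\rho_0$. By (2.4) and (2.10),

$$|\alpha|\,d^\lambda\le c_0\big(h+|\alpha|h^\lambda+d\big),$$

with $c_0$ independent of $h$ and $d$. Define $L$ by $L^\lambda=c_0+1$. If $Lh\le\rho_0$, the choice $d=Lh$ gives

$$|\alpha|h^\lambda\le c_0(1+L)h.$$

If $Lh>\rho_0$, the bound $|\alpha|\le c$ already implies $|\alpha|\le ch^{1-\lambda}$. This proves the first estimate. Inserting it in (2.10) gives the second. □

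Next we show that the regular part $w$ is almost feasible.

**Lemma 4.2.** *Let $w$ be as in (4.1) and $\kappa_2$ as in (1.1). For all $h\in(0,1]$,*

$$\|\nabla w\|_\infty\le1+ch^{\kappa_2}.$$

*Proof.* Let $h\le d\le1$, and let $K$ be an element of $\mathcal T_d$. It serves only as a set to average over, so the two meshes need not be nested. By (2.9) on $\mathcal T_d$ and $|\nabla\bar u_h|\le1$, for $x\in K$ and almost every $y\in K$,

$$|\nabla w(x)|\le|\nabla w(y)|+cd^\beta\le1+cd^\beta+|\nabla(u-\bar u_h)(y)|+|\alpha||\nabla s(y)|.$$

Average over $y\in K$ and use the Cauchy–Schwarz inequality, with $|K|^{-1/2}\le c/d$. Lemma 4.1 and (2.4) give

$$\begin{aligned}|\nabla w(x)|&\le1+cd^\beta+cd^{-1}\big(h+h^{1-\lambda}d^\lambda\big)\\ &\le1+c\big(d^\beta+(h/d)^{1-\lambda}\big).\end{aligned}$$

For $d=h^{(1-\lambda)/(1-\lambda+\beta)}\in[h,1]$, both terms in the last bracket equal $h^{\kappa_2}$. □

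We can now prove the main result.

**Theorem 4.1.** *Let $\Omega$ be a bounded polygonal domain with exactly one reentrant corner, of angle $\omega\in(\pi,2\pi]$. Let $t\in(2,r]$ satisfy (2.3), and let the meshes be as in Section 2.1. Then, for all $h\in(0,1]$, the solutions of (2.2) and (2.7) satisfy*

$$-ch^{\kappa_2}\le J(\bar q_h,\bar u_h)-J(\bar q,\bar u)\le ch^{\kappa_1},$$

*with the exponents (1.1) and $c$ independent of $h$. In particular,*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le ch^{\kappa}\le ch^{\frac{\beta}{1+\beta}\left(1-\frac{\pi}{\omega}\right)},\qquad \beta=1-\frac2t.$$

*Proof.* The upper bound is Corollary 3.1. For the lower bound, note that $w=u-\alpha s$ is the state of the control $\bar q_h+\alpha\Delta s\in Q$. By Lemma 4.2, $|\nabla w|\le1+\delta$ with $\delta=ch^{\kappa_2}$. Hence

$$(\hat q,\hat u)=(1+\delta)^{-1}(\bar q_h+\alpha\Delta s,\ u-\alpha s)$$

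is feasible for (2.2). By Lemma 4.1, Poincaré's inequality and $\kappa_2\le1-\lambda$,

$$\|\hat q-\bar q_h\|_r+\|\hat u-\bar u_h\|\le c\big(\delta+|\alpha|+\|u-\bar u_h\|\big)\le ch^{\kappa_2}. \tag{4.2}$$

Optimality of $(\bar q,\bar u)$ and Lipschitz continuity of $J$ now give

$$J(\bar q,\bar u)\le J(\hat q,\hat u)\le J(\bar q_h,\bar u_h)+ch^{\kappa_2}. \tag{4.3}$$

The last assertion follows from $\lambda\ge1-\lambda$ and $1-\lambda+\beta\le1+\beta$. □

As in [14, 17], uniform convexity transfers the estimate to the minimizers.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1,*

$$\|\bar q-\bar q_h\|_r^r+\|\bar u-\bar u_h\|^2\le ch^\kappa.$$

*Proof.* The midpoint of $(\hat q,\hat u)$ and $(\bar q,\bar u)$ is feasible for (2.2), so its cost is at least $J(\bar q,\bar u)$. We apply Clarkson's inequality

$$\Big\|\frac{a+b}2\Big\|_p^p+\Big\|\frac{a-b}2\Big\|_p^p\le\frac12\|a\|_p^p+\frac12\|b\|_p^p\qquad(p\ge2)$$

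to $\hat q$ and $\bar q$ with $p=r$, and to $\hat u-u^d$ and $\bar u-u^d$ with $p=2$. This gives

$$\frac1{r2^r}\|\hat q-\bar q\|_r^r+\frac18\|\hat u-\bar u\|^2\le\frac12\big(J(\hat q,\hat u)-J(\bar q,\bar u)\big).$$

By (4.3) and Corollary 3.1, the right side is at most $ch^\kappa$. The claim follows from (4.2) and the triangle inequality. □

**Remark 4.1.** The exponent in [17, Theorem 5.2] is obtained from $\kappa_0$ by decreasing $\beta$ and $1-\lambda$ by an arbitrarily small $\varepsilon>0$, so Theorem 4.1 contains that result. For an L-shaped domain and $r\ge3$, we have $\lambda=2/3$, and every $t\in(2,3)$ is admissible. Theorem 4.1 then gives every order below $1/6$, where [17] gives every order below $1/12$. We do not claim that $\kappa$ is optimal.
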